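# Detection limits for selective tests after forward stepwise with well-conditioned groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the effect of a group must be for a selective test to detect it after $S$ steps of forward stepwise. The errors are Gaussian with known variance, $S$ is large and fixed in advance, and there are $G\le e^S$ groups of equal size $d$. For orthogonal groups and tests valid given the order of entry, the minimax threshold is of order $S+S^{1/2}d^{1/4}$ standard deviations. The truncated $\chi$ test of Loftus and Taylor attains it. For full-rank designs with bounded condition number and $d\le S^3$, the same test has threshold at most $CS^{3/2}(\log G)^{5/2}$, with no assumption on the mean. The exponent $3/2$ cannot be improved. We construct nearly orthogonal designs with $S^2$ groups on which every test has threshold at least of order $S^{3/2}$, even if it is only required to be valid given the unordered active set.

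## 1. Introduction

A selective test controls its type 1 error conditionally on the model chosen from the data. Whatever the choice reveals about the outcome is then unavailable for testing. A greedy algorithm makes many comparisons, so it may reveal a good deal, and even a very strong predictor can receive a large $p$-value.

Loftus and Taylor (2015) introduced the $T\chi$ test for forward stepwise with groups of variables. For orthogonal groups they showed that each statistic is truncated between its two neighbors in the order of entry, and they noted that the test is asymptotically optimal against 1-sparse alternatives. They expected less power with correlated groups, and they identified their conditioning on nuisance statistics as a place for improvement. The present work shows how much improvement is possible in the worst case over well-conditioned designs.

Table 1 summarizes the results. The condition number of the Gram matrix is at most $(1+\delta)^2$. The $T\chi$ test conditions on the order of entry, on the direction of the tested projection, and on the orthogonal component of the outcome. In the last row of the table, removing all of this conditioning improves the worst-case threshold by at most a factor of order $(\log G)^{5/2}$.

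**Table 1.** Worst-case detection thresholds up to constants, under the assumptions of Section 2. In the last two rows $\delta>0$ is fixed and $d\le S^3$.

| Designs | Tests valid given | Lower bound for all tests | Upper bound for $T\chi$ |
|---|---|---|---|
| Orthogonal | order of entry | $S+S^{1/2}d^{1/4}$ | $S+S^{1/2}d^{1/4}$ |
| Well-conditioned | order of entry | $S^{3/2}$ | $S^{3/2}(\log G)^{5/2}$ |
| Well-conditioned, $G\ge S^2$ | active set only | $S^{3/2}$ | $S^{3/2}(\log G)^{5/2}$ |

### 1.1 Near ties example

A heuristic calculation explains the exponents. Suppose $S$ orthogonal variables have equal effects. Their scores are spaced about $1/S$ apart, so each is truncated to an interval of that length. On such an interval, a shift in a Gaussian mean is visible only when it is of order $S$.

Now let the tested variable enter first and have correlation of order $S^{-1/2}$ with half of the others. The closest pair of later scores is about $S^{-2}$ apart. A move of order $S^{-3/2}$ in the tested direction can reverse such a pair, so the truncation interval is that short. Proposition 4.1 shows that, apart from logarithms, no well-conditioned design does worse.

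### 1.2 Background: the cost of conditioning

Selective type 1 error was formalized by Fithian, Sun and Taylor (2014). Tibshirani et al. (2016) treated forward stepwise without groups, and Yang et al. (2016) gave confidence bounds for groups. Fithian et al. (2015) observed that saturated-model tests lose power when strong variables compete to enter. Sugiyama, Duy and Takeuchi (2021) removed the conditioning on order and found empirical gains.

For the lasso, Kivaranovic and Leeb (2021) showed that polyhedral intervals can have infinite expected length. Closest to our lower bounds is Ota (2026). For the lasso with Gaussian designs in proportional dimensions, that paper rules out valid intervals of length $o(\sqrt n)$ given the active set and signs. It also shows that much shorter conservative intervals exist when the signs are dropped and $p/n$ has a limit below one. We are not aware of earlier matching upper and lower bounds for forward stepwise on well-conditioned designs.

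Several tools below are borrowed. Deleting a candidate to bound a winning margin is the idea of the isolation lemma (Mulmuley, Vazirani and Vazirani, 1987) and of Beier and Vöcking (2006). Ota also deletes columns. Lemma 3.2 is a relative of the Gaussian surface area bound of Nazarov (2003), and Lemma 4.1 uses the Rademacher–Menshov argument. The lower bounds use the classical device of mixing null distributions.

## 2. Forward stepwise with well-conditioned groups

We observe $y=\mu+\epsilon$ with $\epsilon\sim N(0,I_n)$ and $\mu\in\mathbb R^n$ arbitrary. The design has $G$ groups, each with $d$ linearly independent columns. Let $U_h$ be an orthonormal basis for group $h$, and let $U=[U_1\cdots U_G]$.

**Definition 2.1.** The design belongs to $\mathcal X(\delta)$ if all eigenvalues of $U^TU$ lie in $[1/\kappa,\kappa]$, where $\kappa=1+\delta$.

Thus $\mathcal X(0)$ consists of the designs with orthogonal groups. Any sample size $n\ge Gd$ is allowed.

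For a set $B$ of groups, let $P_B$ be the projection onto their span. Put
$$\Pi_{h|B}=P_{B\cup\{h\}}-P_B,\qquad R_{h|B}=\|\Pi_{h|B}\,y\|.$$
Starting from $A_0=\emptyset$, forward stepwise adds the group $g_s\notin A_{s-1}$ with the largest *score* $R_{h|A_{s-1}}$, giving $A_s=\{g_1,\dots,g_s\}$. An AIC penalty would not affect the choice, since the groups have equal size. Ties have probability zero. We write $A=(g_1,\dots,g_S)$ for the ordered output.

For distinct $h,k\notin B$, Definition 2.1 gives
$$\kappa^{-1}I\preceq U_h^T(I-P_B)U_h\preceq I,\qquad \|\Pi_{k|B}\Pi_{h|B}\|_{\rm op}\le\rho:=\sqrt{1-1/\kappa}.\tag{1}$$
The first bound holds because the matrix is a Schur complement in a principal submatrix of $U^TU$. For the second, a unit vector $\theta=(I-P_B)U_hx$ has $\|x\|\ge1$. Hence $\|\theta-\Pi_{k|B}\theta\|^2=\|(I-P_{B\cup\{k\}})U_hx\|^2\ge1/\kappa$.

**Standing assumptions.** Fix $\alpha,\alpha'>0$ with $\alpha+\alpha'<1$, and fix $\delta_0<\infty$. Throughout,
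$$0\le\delta\le\delta_0,\qquad S_0\le S\le G\le e^S,\qquad \Lambda:=\sqrt{\log G}.$$
The positive constants $c,C,S_0$ depend only on $(\alpha,\alpha',\delta_0)$ and may change from line to line. In particular, they do not depend on $d$.

### 2.1 Null hypothesis and detection threshold

Fix a group $g$. When $g\in A_S$, let $\tilde P=\Pi_{g|A_S\setminus\{g\}}$. The null hypothesis is $\tilde P\mu=0$, and we call $\|\tilde P\mu\|$ the *effect* of $g$.

A test $\phi(y)\in[0,1]$ is *valid given the order* if $\mathbb E_\mu[\phi\mid A]\le\alpha$ whenever $g\in A_S$ and $\tilde P\mu=0$. It is *valid given the set* if the same holds with conditioning on $A_S$. The second requirement is weaker.

**Definition 2.2.** The detection threshold $\lambda(\phi)$ is the infimum of the $\lambda>0$ for which
$$\sup_\mu\ \mathbb E_\mu\big[(1-\phi)\,1\{g\in A_S,\ \|\tilde P\mu\|\ge\lambda\}\big]\le\alpha'.\tag{2}$$

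Let $T=\|\tilde Py\|$ and $u=\tilde Py/T$, and let $M_A=\{r\ge0:A(y+(r-T)u)=A(y)\}$. With $f_d$ the $\chi_d$ density, the $T\chi$ test rejects when
$$\frac{\int_{M_A\cap[T,\infty)}f_d}{\int_{M_A}f_d}\le\alpha.\tag{3}$$
It is valid given the order (Loftus and Taylor, 2015, Theorem 3.1).

### 2.2 Tail bounds

We use Gaussian concentration for Lipschitz functions and two bounds for quadratic forms. If $w\sim N(0,I_d)$ and $\|Q\|_{\rm op}\le1$, then
$$\big|\|Qw\|^2-\|Q\|_F^2\big|\le2\sqrt{dx}+2x$$
with probability at least $1-2e^{-x}$ (Laurent and Massart, 2000, Lemma 1).

A noncentral $\chi^2_d(\nu)$ variable falls below $d+\nu-2\sqrt{(d+2\nu)x}$ with probability at most $e^{-x}$. It exceeds $d+\nu+2\sqrt{(d+2\nu)x}+2x$ with probability at most $e^{-x}$ (Birgé, 2001, Lemma 8.1).

Write $\omega=\lambda^2/\sqrt{d+\lambda^2}$, which lies between $2^{-1/2}\min(\lambda,\lambda^2/\sqrt d)$ and $\min(\lambda,\lambda^2/\sqrt d)$. For $\nu\ge\lambda^2$, Birgé's bounds give
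$$\mathbb P\big(\chi_d^2(\nu)\le d+\nu/2\big)\le e^{-\omega^2/32},\qquad \mathbb P\big(\chi^2_d\ge d+\lambda^2/2\big)\le e^{-\omega^2/32}.\tag{4}$$

## 3. Near ties along the path

### 3.1 Anti-concentration for maxima of scores

The next two lemmas concern functions
$$R(w)=\|Qw+v\|,\qquad w\sim N(0,I_d),\tag{5}$$
where $v\in\mathbb R^d$ is arbitrary and the $d\times d$ matrix $Q$ has singular values in $[\kappa^{-1/2},1]$.

**Lemma 3.1.** *Let $Z=\langle w,\nabla R\rangle-(\|Q\|_F^2-1)_+/(R+1)$. Then $\mathbb P(Z>C\sqrt\ell)\le4e^{-\ell}$ for all $\ell\ge1$.*

*Proof.* Let $C_1$ be a large constant. If $d\le C_1\ell$, use $Z\le\|w\|$ and the fact that $\|w\|\le\sqrt d+\sqrt{2\ell}$ with probability at least $1-e^{-\ell}$.

Otherwise, with probability at least $1-4e^{-\ell}$,
$$\big|\|Qw\|^2-\|Q\|_F^2\big|\le4\sqrt{d\ell},\qquad|\langle v,Qw\rangle|\le\|v\|\sqrt{2\ell}.$$
On this event $R^2\ge d/\kappa-4\sqrt{d\ell}-4\ell+\|v\|^2/2\ge c(d+\|v\|^2)$. Since $\langle w,\nabla R\rangle=\langle Qw,Qw+v\rangle/R$,
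$$Z\le\frac{\|Qw\|^2-\|Q\|_F^2+\langle v,Qw\rangle+1}{R}+\frac d{R^2}\le C\sqrt\ell.\qquad\square$$

**Lemma 3.2.** *Let $F=\max_{i\le q}(R_i-\tau_i)$, where $q\le G$, the $\tau_i$ are real, and each $R_i$ has the form (5) with the same $w$. For $0<\eta\le c/\Lambda$,*
$$\mathbb P(|F|\le\eta)\le C\Lambda\eta\,\big(\mathbb P(F>0)+1/G\big).$$
*If $q=1$, then also $\mathbb P(|F|\le\eta)\le C\eta$ for every $\eta>0$.*

*Proof.* Almost every point has a neighborhood on which $F$ is smooth and equals a single $R_i-\tau_i$. This follows from piecewise linearity if $d=1$, and from analyticity off finitely many points if $d\ge2$. On such a neighborhood $\|\nabla F\|^2\ge1/\kappa$ and
$$\Delta F=\frac{\|Q_i\|_F^2-\|\nabla R_i\|^2}{R_i}\ge\frac{(\|Q_i\|_F^2-1)_+}{R_i+1}.$$
Since $F$ is convex, the rest of its distributional Laplacian is a nonnegative measure.

Put $\psi(x)=\min\{(x+\eta)_+,2\eta\}$ and $Z^*=\max_i(Z_i)_+$. Gaussian integration by parts, with that nonnegative measure discarded, gives
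$$\kappa^{-1}\mathbb P(|F|\le\eta)\le\mathbb E\big[\psi'(F)\|\nabla F\|^2\big]\le\mathbb E\big[\psi(F)(\langle w,\nabla F\rangle-\Delta F)\big]\le2\eta\,\mathbb E\big[Z^*1\{F>-\eta\}\big].$$
When $q=1$, Lemma 3.1 gives $\mathbb EZ^*\le C$, which proves the second claim.

In general, Lemma 3.1 and a union bound give $\mathbb E(Z^*-C\Lambda)_+\le1/G$. Hence
$$\mathbb P(|F|\le\eta)\le C\Lambda\eta\,\big(\mathbb P(F>0)+\mathbb P(|F|\le\eta)+1/G\big).$$
For $\eta\le c/\Lambda$ the middle term can be absorbed on the left. $\square$

### 3.2 One and two near ties

For $h\notin A_s$, define the *margin* $m_{s,h}=R_{g_s|A_{s-1}}-R_{h|A_{s-1}}$. Put
$$\Gamma_s=\min_{h\notin A_s}m_{s,h},\qquad D_s=\min_{i<s,\ h\notin A_{s-1}}m_{i,h},$$
with $\min\emptyset=\infty$. So $\Gamma_s$ is the winning margin at step $s$, and $D_s$ is the closest earlier loss by a group that is still a candidate at step $s$.

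**Lemma 3.3.** *For every design in $\mathcal X(\delta)$, every $\mu$, every $s\le S$ and every $\eta>0$,*
$$\mathbb P(\Gamma_s\le\eta)\le CS\Lambda\eta,\qquad\mathbb P(\Gamma_s\le\eta,\ D_s\le\eta)\le C(S\Lambda\eta)^2.\tag{6}$$
*Also, the probability that $g$ is a candidate at step $s$ with score within $\eta$ of the best other score is at most $C\eta$.*

*Proof.* We may assume $\eta\le c/\Lambda$ in (6), since otherwise the bounds are trivial. We may also assume $s<G$.

Let $\mathcal F_h$ be generated by $U_k^Ty$ for $k\ne h$. Given $\mathcal F_h$, the vector $U_h^Ty$ is Gaussian with covariance $\Sigma_h=U_h^T(I-P_{\{k:k\ne h\}})U_h$. Hence, given $\mathcal F_h$, all scores $R_{h|B}$ with $h\notin B$ have the form (5) with a common $w$ and
$$Q=\big(U_h^T(I-P_B)U_h\big)^{-1/2}\Sigma_h^{1/2}.$$
The singular values are in the required range by (1) and $\Sigma_h\preceq U_h^T(I-P_B)U_h$.

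Let $A^{-h}$ be the set selected in $\min(S,G-1)$ steps when group $h$ is deleted. That run is $\mathcal F_h$-measurable, and it agrees with the full run until $h$ enters. Let $F_h$ be the score $h$ would have at step $s$ of that run, minus the winning score there. If $F_h>0$, then $h\in A_s$.

The last claim now follows from Lemma 3.2 applied to $F_g$. If $\Gamma_s\le\eta$, then $|F_h|\le\eta$ for $h=g_s$. Therefore
$$\mathbb P(\Gamma_s\le\eta)\le C\Lambda\eta\sum_h\big(\mathbb P(h\in A_s)+1/G\big)\le C\Lambda\eta(S+1).$$

For the second bound, fix $h\ne k$ and run $s-1$ steps with both groups deleted. Let $F_{k,h}$ be the maximum, over these steps, of the score of $k$ minus the winning score. This variable is $\mathcal F_h$-measurable, and given $\mathcal F_k$ it has the form in Lemma 3.2. Two implications hold.

- If $F_{k,h}>0$, then $k\in A^{-h}$.
- If $F_{k,h}<0$ and $F_h>0$, then $h\in A^{-k}$. Indeed, the run without $h$ then agrees with the doubly deleted run for $s-1$ steps. So in the run without $k$, group $h$ either enters before step $s$ or wins at step $s$.

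The event $\{h\in A^{-k}\}$ is $\mathcal F_k$-measurable. Applying Lemma 3.2 first given $\mathcal F_h$ and then given $\mathcal F_k$, we obtain
$$\mathbb P\big(|F_h|\le\eta,\ -\eta\le F_{k,h}<0\big)\le C\Lambda^2\eta^2\,\mathbb E\Big[\big(1\{h\in A^{-k}\}+\tfrac1G\big)\big(1\{k\in A^{-h}\}+\tfrac1G\big)\Big].\tag{7}$$

Suppose $\Gamma_s\le\eta$ and $D_s\le\eta$. Let $k$ attain $D_s$, and let $h\ne k$ be one of the two best candidates at step $s$. Neither is in $A_{s-1}$, so the event in (7) occurs for this pair.

It remains to sum (7) over pairs. If $h\notin A_S$, then $A^{-h}=A_S$. So any pair with $h\in A^{-k}$ and $k\in A^{-h}$ has a member in $A_S$, and there are at most $2S^2$ such ordered pairs. The expectations in (7) therefore sum to at most $2S^2+2S+1$. $\square$

## 4. Power of the truncated $\chi$ test

### 4.1 Length of the truncation interval

A union bound in (6) would give an interval of length only about $1/(S^2\Lambda)$. To do better we use the fact that a move in the tested direction changes most scores very little.

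**Lemma 4.1.** *Fix a design in $\mathcal X(\delta)$ and any sequence $(g_1,\dots,g_S)$ of distinct groups containing $g$. For every $v$ in the range of $\tilde P$,*
$$\sum_{h\ne g}\ \max_{0\le s<S}\|\Pi_{h|A_s}v\|^2\le C\delta^2(\log S)^2\|v\|^2.$$

*Proof.* Take $\|v\|=1$ and write $v=U_gx-e$, where $e=P_{A_S\setminus\{g\}}U_gx$. By (1), $\|x\|^2\le\kappa$. Let $U_{-g}$ be $U$ without group $g$. Since $\|U_{-g}^TU_g\|_{\rm op}\le\|U^TU-I\|_{\rm op}\le\delta$, both $\|e\|$ and $\|U_{-g}^Tv\|$ are at most $C\delta$.

By (1), $\|\Pi_{h|A_s}v\|^2\le\kappa\|U_h^T(I-P_{A_s})v\|^2$. If $g\notin A_s$, then $(I-P_{A_s})v=v$, so these steps contribute at most $C\delta^2$ to the sum. If $g\in A_s$, then
$$(I-P_{A_s})v=-\sum_{i>s}\Pi_{g_i|A_{i-1}}e.$$
For a dyadic block $I$ of steps, counted back from $S$, let $e_I=\sum_{i\in I}\Pi_{g_i|A_{i-1}}e$. Every tail sum above consists of at most $C\log S$ blocks. The blocks at any one level are orthogonal, with squared norms summing to at most $\|e\|^2$. By Cauchy–Schwarz, these steps contribute at most
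$$C\log S\sum_I\|U^Te_I\|^2\le C(\log S)^2\|e\|^2.\qquad\square$$

The direction $u$ depends on the whole path, so it could be aligned with the smallest margins. The next proof shows that such alignment costs only logarithmic factors. Put
$$L=S+\delta S^{3/2}(\log G)^{5/2}.$$

**Proposition 4.1.** *Let the design be in $\mathcal X(\delta)$, and suppose $\omega\ge10S$ and $0<t\le c/L$. For every $\mu$, outside an event of probability at most $CtL+C/\log G$, the following holds: if $g\in A_S$ and $\|\tilde P\mu\|\ge\lambda$, then*
$$T^2\ge d+\lambda^2/2\qquad\text{and}\qquad[T-t,T+t]\subset M_A.$$

*Proof.* Call a fixed sequence $a=(g_1,\dots,g_S)$ *strong* if it contains $g$ and $\nu:=\|\tilde P\mu\|^2\ge\lambda^2$. For fixed $a$, regard the margins as functions of $y$. Up to a null set, $\{A=a\}$ is the region $E_a$ where all of them are positive.

*Step 1: a typical event.* Let $\ell=3S\log G$. Let $\Omega$ be the event that, for every strong $a$ and all $s$ and $h$:

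1. $\|\tilde Py\|^2\ge d+\nu/2$;
2. $\|\Pi_{h|A_{s-1}}\tilde P\epsilon\|\le\|\Pi_{h|A_{s-1}}\tilde P\|_F+\sqrt{2\ell}\,\|\Pi_{h|A_{s-1}}\tilde P\|_{\rm op}$;
3. $\langle\theta,\epsilon\rangle-(d-1)/(r+1)\le C\sqrt\ell$, where $\Pi_{g_s|A_{s-1}}y=r\theta$ with $r\ge0$ and $\|\theta\|=1$.

There are at most $G^S\le e^{S^2}$ sequences. By (4), Gaussian concentration and Lemma 3.1,
$$\mathbb P(\Omega^c)\le e^{-2S^2}+5G^{2-2S}\le C/\log G.$$

For strong $a$ and $h\ne g$, define weights that depend on $a$ but not otherwise on $y$:
$$b_h=\max_{0\le s<S}\frac{\|\Pi_{h|A_s}\tilde P\mu\|+\|\Pi_{h|A_s}\tilde P\|_F}{\sqrt{d+\nu/2}}.$$
Apply Lemma 4.1 to $\tilde P\mu$ and to an orthonormal basis of the range of $\tilde P$. This gives $\sum_{h\ne g}b_h^2\le\bar b^2$, where $\bar b=C\delta\log S$. For $h\ne g$ the lemma also bounds the operator norm in item 2 by $\bar b$. Since $\lambda\ge\omega\ge S$, on $\Omega$ we have
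$$\|\Pi_{h|A_{s-1}}u\|\le b_h+\zeta\quad(h\ne g),\qquad\zeta=C\bar b\Lambda/\sqrt S.$$

*Step 2: reduction to weighted near ties.* Suppose $y\in E_a\cap\Omega$, $a$ is strong, and $[T-t,T+t]\not\subset M_A$. Then some margin satisfies
$$m_{s,h}\le t\big(\|\Pi_{g_s|A_{s-1}}u\|+\|\Pi_{h|A_{s-1}}u\|\big).$$
If $g\in\{g_s,h\}$, the score of $g$ is within $2t$ of the best other score. By Lemma 3.3, this happens at some step with probability at most $CSt$.

Otherwise, either $\Gamma_s\le4t\zeta$ or
$$m_{s,h}\le2t(b_{g_s}+b_h).\tag{8}$$
By (6), the first alternative has total probability at most $CS^2\Lambda t\zeta\le CtL$. It remains to bound $\sum_s\mathbb P(\mathcal N_s)$. Here $\mathcal N_s$ is the event that $\Omega$ holds, $A$ is strong, $g_s\ne g$, and (8) holds for some $h\notin A_s\cup\{g\}$.

Let $\eta_j=2^{-j}/(S\Lambda)$, and let $j_*$ be the first index with $\eta_{j_*}\le S^{-3/2}\Lambda^{-2}$. Then $j_*\le C\log S$. For $t\le c/L$ with $c$ small,
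$$4t\bar b/(1-\rho)\le\eta_{j_*}/16.\tag{9}$$
In particular $\Gamma_s\le\eta_{j_*}$ on $\mathcal N_s$, so (6) gives $\sum_s\mathbb P(\mathcal N_s,\ D_s\le\eta_{j_*})\le C/\log G$.

Split the remaining values of $D_s$ into $I_0=(\eta_0,\infty]$ and $I_j=(\eta_j,2\eta_j]$ for $1\le j\le j_*$.

*Step 3: raising the winner.* Fix $j$ and write $\eta=\eta_j$. Let $\mathcal H_s$ be the event that

- $A$ is strong and $g_s\ne g$;
- some $h\notin A_s\cup\{g\}$ has $m_{s,h}\le\eta/2$;
- $D_s>\eta/2$, and also $D_s\le3\eta$ if $j\ge1$.

On $\mathcal H_s$, let $h_s$ be such an $h$ of largest weight, and put $W_s=b_{g_s}+b_{h_s}$. Off $\mathcal H_s$, put $W_s=0$. We claim that
$$\mathbb P(\mathcal N_s,\ D_s\in I_j)\le C\,(t/\eta)\,\mathbb EW_s.\tag{10}$$

Fix a strong $a$ with $g_s\ne g$, and write $y=z+r\theta$ with $r\theta=\Pi_{g_s|A_{s-1}}y$. Given $(z,\theta)$, the density of $r$ is
$$p(r)\propto r^{d-1}\exp\big(-r^2/2+r\langle\theta,\mu\rangle\big).$$
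The vector $\theta$ lies in the span of $A_s$ and is orthogonal to the span of $A_{s-1}$. So increasing $r$ by $x$ has the following effects.

- Margins at steps after $s$ are unchanged.
- Margins at step $s$ increase by between $(1-\rho)x$ and $2x$, by (1).
- A margin $m_{i,h}$ with $i<s$ is unchanged if $h\in A_{s-1}$. Otherwise it is one of the margins defining $D_s$, and it changes by at most $x$.

Let $\mathcal B$ be the set of $r$ for which $z+r\theta\in E_a\cap\mathcal N_s\cap\{D_s\in I_j\}$, and suppose it is nonempty. Among pairs $(r,h)$ with $r\in\mathcal B$ and $h\notin A_s\cup\{g\}$ satisfying (8), choose $(r^*,h^*)$ with the largest $b_h$. Put $w^*=b_{g_s}+b_{h^*}$.

Margins at step $s$ are positive on $\mathcal B$ and grow at rate at least $1-\rho$. Hence, by (8) and (9),
$$\operatorname{diam}\mathcal B\le2tw^*/(1-\rho)\le\eta/16.$$
Now take $r'\in[r^*+\eta/16,\ r^*+\eta/8]$. The three properties above show that $z+r'\theta\in E_a\cap\mathcal H_s$, with $m_{s,h^*}\le\eta/2$. So $W_s\ge w^*$ there.

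Moreover $0\le r'-r\le\eta$ for every $r\in\mathcal B$. Item 3 in the definition of $\Omega$ gives $(\log p)'\ge-C\sqrt\ell$ on $[r,r+1]$. Since $\eta\sqrt\ell\le C$, we obtain $p(r')\ge c\sup_{\mathcal B}p$. Therefore
$$\int_{\mathcal B}p\le Ctw^*\sup_{\mathcal B}p\le C\,\frac t\eta\int W_s1_{E_a}\,p.$$
Integrating over $(z,\theta)$ and summing over $a$ proves (10).

*Step 4: summing over steps.* The groups $h_s$ belonging to different steps are distinct. Indeed, $h_i=h_s$ with $i<s$ would give $D_s\le m_{i,h_i}\le\eta/2$, contrary to the definition of $\mathcal H_s$. The winners $g_s$ are also distinct, so $\sum_sW_s^2\le4\bar b^2$.

Next, $\sum_s\mathbb P(\mathcal H_s)\le CS^3\Lambda^2\eta^2$. For $j\ge1$ this follows from the second bound in (6). For $j=0$ it follows from the first, because $S\Lambda\eta_0=1$. By (10) and Cauchy–Schwarz,
$$\sum_s\mathbb P(\mathcal N_s,\ D_s\in I_j)\le C\,\frac t\eta\cdot\bar b\cdot S^{3/2}\Lambda\eta=Ct\,\bar b\,\Lambda S^{3/2}.$$
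The sum over $j\le j_*$ is at most $Ct\delta S^{3/2}\Lambda(\log S)^2\le CtL$. $\square$

### 4.2 Detection threshold

**Theorem 4.1.** *Under the standing assumptions, for every design in $\mathcal X(\delta)$ and every group $g$,*
$$\lambda(T\chi)\le C\big(L+L^{1/2}d^{1/4}\big),\qquad L=S+\delta S^{3/2}(\log G)^{5/2}.$$

*Proof.* Choose $t=c/L$ and $S_0$ so that the probability in Proposition 4.1 is at most $\alpha'$. Take $\lambda=C(L+L^{1/2}d^{1/4})$, with $C$ large enough that $\omega\ge\max\{10S,4/(\alpha t)\}$.

Suppose the conclusions of the proposition hold. Then $T-\sqrt d\ge\omega/4\ge t$, so $f_d$ is decreasing on $[T-t,T]$. The denominator in (3) is thus at least $tf_d(T)$.

For $r\ge T$ we have $-(\log f_d)'(r)=r-(d-1)/r\ge\omega/4$. The numerator is thus at most $4f_d(T)/\omega$. The $p$-value is at most $4/(\omega t)\le\alpha$. $\square$

## 5. Lower bound for orthogonal groups

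Both lower bounds start from a restatement of validity. Let $E$ be one of the events on which the test is required to be valid, and let $\mu'$ satisfy the corresponding null hypothesis. By a change of measure, for any $\mu$,
$$\mathbb E_\mu\big[(\phi-\alpha)\,1_E\,e^{\langle\mu'-\mu,\,y-\mu\rangle}\big]\le0.\tag{11}$$
These inequalities may be added with any nonnegative weights. We choose the weights so that the resulting multiplier of $\phi-\alpha$ is nearly constant.

**Theorem 5.1.** *Under the standing assumptions, for every design in $\mathcal X(0)$, every group $g$, and every test $\phi$ valid given the order,*
$$\lambda(\phi)\ge c\big(S+S^{1/2}d^{1/4}\big).$$

*Proof.* Let $\lambda=c(S+S^{1/2}d^{1/4})$ with $c\le1/2$, so that $c^2S/2\le\omega\le2cS$. Fix a set $B\ni g$ of size $S$. Draw $\mu=\lambda\sum_{h\in B}U_h\theta_h$, with the $\theta_h$ independent and uniform on the unit sphere of $\mathbb R^d$. Probabilities below include this draw.

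The groups enter in decreasing order of $R_h=\|U_h^Ty\|$. By (4), $\mathbb P(A_S\ne B)\le Ge^{-\omega^2/32}$, which tends to zero as $S\to\infty$.

Relative to $N(0,I)$, the density of $y$ is proportional to $\prod_{h\in B}\mathcal L(R_h)$, where
$$\mathcal L(r)=\mathbb E\,e^{\lambda r\langle\theta_g,e_1\rangle}=\sum_{i\ge0}\frac{(\lambda r)^{2i}}{2^i\,i!\;d(d+2)\cdots(d+2i-2)}.$$
The two expressions give $0\le(\log\mathcal L)'(r)\le\min(\lambda,\lambda^2r/d)$.

Consider an ordering of $B$ in which $g$ is directly followed by $k$. Move the signal of $g$ to $k$, by taking $\mu'=\mu-\lambda U_g\theta_g+\lambda U_k\theta_g$. This mean satisfies the null hypothesis. The average of $e^{\langle\mu',y\rangle}$ over the directions is
$$\frac{\mathcal L(R_k)}{\mathcal L(R_g)}\prod_{h\in B}\mathcal L(R_h).$$
Apply (11) with reference mean zero, average over the directions, and sum over the orderings. We obtain $\mathbb E[(\phi-\alpha)W]\le0$. Here $W=\mathcal L(R_k)/\mathcal L(R_g)$ if $A_S=B$ and $g$ has a successor $k$, and $W=0$ otherwise. Since $0\le W\le1$,
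$$\mathbb E\phi\le\alpha+\mathbb E(1-W).$$

The $R_h$ with $h\in B$ are i.i.d., with variance at most $1$ and mean $r_0\le\sqrt{d+\lambda^2}$. For $K\ge1$, consider the window $[r_0-K,r_0+K]\cap[0,\infty)$. On it, $(\log\mathcal L)'\le4K\omega$.

The probability that $R_g$ is outside the window, or is the lowest of these scores inside it, is at most $K^{-2}+1/S$. The spacings between the scores inside the window sum to at most $2K$. By exchangeability and $1-e^{-x}\le x$,
$$\mathbb E(1-W)\le\mathbb P(A_S\ne B)+K^{-2}+1/S+8K^2\omega/S.$$
Choose $K$ large, then $c$ small, then $S_0$ large. The average over $\mu$ of the expectation in (2) is at least $1-\mathbb E\phi-\mathbb P(A_S\ne B)>\alpha'$. So (2) fails at $\lambda$. $\square$

Together with Theorem 4.1, this shows that $T\chi$ is optimal up to a constant for orthogonal groups of any common size, among tests valid given the order.

For orthogonal groups the loss is due entirely to the order. Given only $A_S$, one can truncate $T$ from below at the $S$th largest of the other scores, or at zero if $G=S$. That limit is independent of $T$, so by Lemma 3.2 it is within $t$ of $T$ with probability at most $Ct$. The argument for Theorem 4.1, with constant $t$ and a single use of (4), then gives a threshold of $Cd^{1/4}$. The next section shows that this remedy can fail under a small departure from orthogonality.

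## 6. Lower bound for nearly orthogonal groups

**Theorem 6.1.** *In addition to the standing assumptions, let $\delta\ge36/\sqrt S$. The group size $d$ is arbitrary.*

*(a) There are a design in $\mathcal X(\delta)$ and a group $g$ for which every test valid given the order has $\lambda(\phi)\ge c\,\delta S^{3/2}$.*

*(b) If $G\ge S^2$, there are a design in $\mathcal X(\delta)$ and a group $g$ for which every test valid given the set has $\lambda(\phi)\ge c\,\delta S^{3/2}$.*

The design for (b) contains extra variables whose selection records the order in which the others entered.

*Proof.* We may assume $\delta\le1$, at the cost of changing $c$. We first prove (b) with $d=1$. Put
$$N=\lfloor(S-1)/4\rfloor\ge S/5,\qquad\gamma=\frac{\delta}{8\sqrt N},\qquad\lambda=c\,\delta S^{3/2},\qquad\tau=2\lambda/\gamma.$$
The assumption on $\delta$ gives $\gamma N\ge2$. The construction has a parameter $J$, and $O(\cdot)$ and $o(\cdot)$ refer to $J\to\infty$ with everything else fixed.

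*Step 1: design and mean.* Take a *pool* $\mathcal P=\mathcal P_0\cup\mathcal P_1$ of $2N$ variables, split into equal halves. Take one *recorder* $(j,i)$ for each $j\in\mathcal P$ and $1\le i\le2N$. On these variables define a symmetric matrix $K$ and a vector $f$ as follows.

- $K_{j,(j,i)}=2N+1$.
- The entry of $K$ for two distinct recorders is $-(2N+1)$ if they share their first or their second index.
- All other entries of $K$ are zero.
- $f_j=0$ on the pool, and $f_{(j,i)}=-i$.

Let $\Sigma=I-J^{-2}K$ and $V=\Sigma^{1/2}$, so the columns $V_h$ are unit vectors tending to the coordinate vectors $e_h$. With one further coordinate $e_0$, set
$$X_g=e_0,\qquad X_h=V_h+\gamma\,1\{h\in\mathcal P_1\}\,e_0.$$
Define $\mu$ on these coordinates by
$$V^T\mu=J^3\mathbf 1+Jf,\qquad\mu_0=2\lambda+\gamma N\beta_*,\qquad\beta_*=J^3+(2N+1)J.$$
Add $S-1-4N$ filler variables on new coordinates, with means $J^4,2J^4,\dots$. Then add variables on new coordinates with mean zero until there are $G$ in total. This is possible because $G\ge S^2$.

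As $J\to\infty$, the design tends to the identity plus a rank one matrix of norm $x=\delta/8$. After normalizing columns, the limiting Gram matrix has eigenvalues in
$$\big[(1-x)^2/(1+x^2),\ (1+x)^2\big]\subset(1/\kappa,\kappa).$$
So the design is in $\mathcal X(\delta)$ for large $J$.

*Step 2: the path.* Fix $\epsilon$ with distinct pool coordinates and let $J$ be large. The fillers enter first. Group $g$ enters next, because $y_0\ge(2-o(1))J^3$ while every other score is at most $(1+o(1))J^3+\gamma y_0$.

After that, suppose a set $B$ of pool variables and recorders has entered. With $v=V^Ty$, the score of another such variable $h$ is
$$\frac{|v_h-\Sigma_{hB}\Sigma_{BB}^{-1}v_B|}{(1-\Sigma_{hB}\Sigma_{BB}^{-1}\Sigma_{Bh})^{1/2}}=J^3+J\Big(f_h+\sum_{k\in B}K_{hk}\Big)+\epsilon_h+O(1/J).\tag{12}$$
Call the integer in parentheses the *level* of $h$.

Suppose $B$ consists of $j_1,(j_1,1),\dots,j_{i-1},(j_{i-1},i-1)$. Each remaining pool variable has level $0$, and each remaining recorder has level at most $-1$. So the remaining pool variable $j_i$ with the largest noise enters.

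The recorder $(j_i,l)$ then has level $-l$ for $l<i$ and level $2N+1-l\ge1$ for $l\ge i$. No other level changes, so $(j_i,i)$ enters next.

By induction, the pool enters in the order $\pi=(j_1,\dots,j_{2N})$ of decreasing $\epsilon_j$. The final set $B_\pi$ contains exactly the recorders $(j_i,i)$, so it determines $\pi$. Thus, almost surely,
$$1\{A_S=B_\pi\}\to1\{\epsilon_{j_1}>\dots>\epsilon_{j_{2N}}\}.\tag{13}$$

*Step 3: the effect and the null means.* Let $B$ be the pool variables and recorders in $B_\pi$. In the regression of $\mu$ on $B_\pi$, the coefficients are
$$\beta_B=\Sigma_{BB}^{-1}V_B^T\mu=J^3\mathbf 1+J(f_B+K_{BB}\mathbf 1)+O(1/J),\qquad\beta_g=\mu_0-\gamma\sum_{k\in\mathcal P_1}\beta_k.$$
Every pool variable has exactly one recorder in $B$, so its coefficient is $\beta_*+O(1/J)$. Hence $\beta_g=2\lambda+O(1/J)$. By (1), the effect of $g$ is at least $|\beta_g|/\sqrt2$, which exceeds $\lambda$ for large $J$.

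Now take $j\in\mathcal P_0$ and $k\in\mathcal P_1$. Adding $\tau(e_k-e_j)$ to $\mu$ lowers $\beta_g$ by $\gamma\tau+o(1)=2\lambda+o(1)$. So for each $\pi$ there is an exact null mean of the form
$$\mu'=\mu+\tau(e_k-e_j)+o(1)\,e_0.$$
Apply (11) with $E=\{A_S=B_\pi\}$, and sum over the orders $\pi$ in which $j$ precedes $k$. By (13) and dominated convergence, the multiplier of $\phi-\alpha$ converges in $L^1$. Therefore, uniformly over valid tests,
$$\mathbb E_\mu\big[(\phi-\alpha)\,e^{-\tau(\epsilon_j-\epsilon_k)}1\{\epsilon_j>\epsilon_k\}\big]\le o(1).\tag{14}$$

*Step 4: averaging over pairs.* Summing (14) gives $\mathbb E_\mu[(\phi-\alpha)W]\le o(1)$, where
$$W=\frac1{N^2}\sum_{j\in\mathcal P_0,\ k\in\mathcal P_1}\tau e^{-\tau(\epsilon_j-\epsilon_k)}1\{\epsilon_j>\epsilon_k\}.$$
For large $S$ we have $\tau\ge1$. Then $\mathbb EW$ is bounded below by a positive absolute constant, because the density of $\epsilon_j-\epsilon_k$ is bounded below on $[0,1]$.

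Each summand has second moment at most $\tau$, and conditional mean at most $1$ given either of its two arguments. Summands with no common index are independent. Hence $\operatorname{Var}W\le\tau/N^2+2/N$, and
$$\mathbb E_\mu\phi-\alpha\le\frac{\sqrt{\operatorname{Var}W}+o(1)}{\mathbb EW}\le C\sqrt{\tau/N^2+2/N}+o(1).$$
Finally, $\tau/N^2=16c(S/N)^{3/2}\le180c$. Choose $c$ small, then $S_0$ large, then $J$ large. By (13) and Step 3, with probability close to one $g$ is selected and its effect exceeds $\lambda$. Every valid test rejects with probability at most slightly above $\alpha$. Since $\alpha+\alpha'<1$, (2) fails. This proves (b) for $d=1$.

*Step 5: part (a) and larger groups.* For (a), omit the recorders, take $V=I$ and $\beta_*=J^3$, and use $S-1-2N$ fillers. This needs only $G\ge S$. The ordered output determines $\pi$, so Steps 2 to 4 apply with the events $\{A=a\}$ in place of $\{A_S=B_\pi\}$.

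For $d>1$, replace each $X_h$ by $X_h\otimes I_d$ and each mean by its tensor product with the first coordinate vector of $\mathbb R^d$. The eigenvalue bounds, effects and null hypotheses are unchanged. Each score becomes the Euclidean norm of the old score and $d-1$ terms that stay bounded for fixed $\epsilon$. A score tending to infinity therefore changes by $o(1)$, and (13) still holds. $\square$

**Corollary 6.1.** *Under the standing assumptions, let $L_0=S+\delta S^{3/2}$ and suppose $d\le L_0^2$. Then*
$$cL_0\le\sup_{X\in\mathcal X(\delta),\,g}\ \inf_\phi\lambda(\phi)\le\sup_{X\in\mathcal X(\delta),\,g}\lambda(T\chi)\le CL_0(\log G)^{5/2},$$
*where the infimum is over tests valid given the order. If $\delta\ge36/\sqrt S$ and $G\ge S^2$, the same holds for tests valid given the set.*

*Proof.* Theorem 4.1 gives the upper bound, since $d^{1/4}\le L^{1/2}$. If $\delta\ge36/\sqrt S$, the lower bound is Theorem 6.1. Otherwise $L_0\le37S$, and Theorem 5.1 applies because $\mathcal X(0)\subset\mathcal X(\delta)$. $\square$

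In Theorems 5.1 and 6.1(a), the alternative and all the null means lie in the span of $S$ groups that are selected with high probability under the alternative. These two bounds therefore also hold for tests that assume the selected linear model is correct. In Theorem 6.1(b) the selected model is misspecified, as the framework of Loftus and Taylor permits. Both parts of Theorem 6.1 use very large nuisance coefficients, so they describe the worst case and need not describe typical data.

The lower bounds concern forward stepwise run on the outcome itself, and do not apply to randomized selection (Tian and Taylor, 2018). We have not treated unknown variance, unequal group sizes, AIC stopping, or designs with more columns than rows. We do not know whether the logarithmic factor in Corollary 6.1 is necessary.
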